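# Diophantine minimax rates for coupled Gaussian time series with unequal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Preuß and Hildebrandt (2012). Two Gaussian linear processes are observed $n_1<n_2$ times, and innovations matched along a line of slope $q=n_2/n_1$ have correlation $\rho$. We assume that $\rho>0$ is known, that $q$ stays in a compact subset of $(1,\infty)$, and that the transfer functions lie in a Sobolev ball of order $s>1/2$ and are bounded away from zero. The phase of a single Gaussian process cannot be identified, but here both filters can be recovered up to a common sign if $\rho$ is fixed and $q$ has an irrational limit. For $\rho$ bounded away from one we determine the minimax risk up to constants for all such pairs $(n_1,n_2)$. It is governed by the distances of the multiples of $q$ from the integers. The same arithmetic affects tests for equal spectral densities. If $s>1$ and $\rho$ tends to one fast enough, a badly approximable ratio permits a faster than parametric separation rate. With a fixed rational ratio, the nonparametric lower bound for independent samples persists for every $\rho$.

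## 1 Introduction

Two stationary time series are usually compared through their spectral densities $f_{11}$ and $f_{22}$. Building on Dette et al. (2011), Preuß and Hildebrandt (2012) treated samples of lengths $n_1\le n_2$. They estimated
$$D^2=\frac1{4\pi}\int_{-\pi}^{\pi}(f_{11}-f_{22})^2\,d\lambda,\qquad R^2=\frac{\int(f_{11}-f_{22})^2\,d\lambda}{\int (f_{11}^2+f_{22}^2)\,d\lambda}$$
with errors of order $n_1^{-1/2}$ and derived a test for
$$\mathrm H_0:\quad f_{11}=f_{22}.\tag{1.1}$$
Recently Nadin et al. (2026) gave a minimax rate-optimal test for Gaussian series of different lengths. For independent samples of smoothness $s$, values of $D^2$ of smaller order than $n_1^{-4s/(4s+1)}$ cannot be detected uniformly. This barrier comes from the one-sample problem [see Ermakov (1994) and Butucea and Zgheib (2016)].

A particular feature of the model of Preuß and Hildebrandt is its dependence structure. Innovation $t$ of the shorter series is correlated with an innovation of the longer series near $tn_2/n_1$. In their work this correlation is a nuisance. We ask how much can be gained by using it, and find that the answer depends on the arithmetic of $n_2/n_1$.

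First, one can estimate more than spectral densities. Theorem 2.1 gives the minimax risk for the two filters, phases included, when the correlation is known, positive and bounded away from one, and the transfer functions are smooth and bounded away from zero. For fixed correlation and $n_2=Qn_1+O(1)$ with $Q>1$, the risk has order $(\log n_1/n_1)^{2s/(2s+1)}$ if $Q$ is badly approximable, and no ratio does better. It does not tend to zero if $Q$ is rational [see Corollary 3.1]. Second, for $s>1$, badly approximable $Q$ and correlation sufficiently close to one, the rate $n_1^{-1/2}$ for $R^2$ can be improved by a power of $n_1$. In a range of such correlations we find the optimal separation rate for (1.1) up to a logarithm [see Theorem 3.2].

Several ingredients have precedents. Phase estimation from one stationary series requires non-Gaussianity [Lii and Rosenblatt (1982)]. In signal processing it is known that cyclostationarity makes the phase visible in second moments [Gardner (1991), Tong et al. (1994), Serpedin and Giannakis (1998)], and our estimator is an instrumental variable relative of the cross-relation method of Xu et al. (1995). That literature mainly concerns identifiability and filters of finite length. Johnstone and Raimondo (2004) showed that Diophantine approximation determines minimax rates in boxcar deconvolution, a linear problem with a known operator. Here both filters are unknown, and the small divisors come from the sample sizes. We know of no earlier minimax result for this problem.

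## 2 The estimator and its optimality

Put $n=n_1$, $q=n_2/n_1$ and $\tau(t)=\lfloor tq\rfloor-\lfloor q-1\rfloor$ for $t\in\mathbb Z$. We observe
$$X_t=\sum_{l\in\mathbb Z}\psi_1(l)Z^{(1)}_{t-l}\quad(1\le t\le n_1),\qquad Y_t=\sum_{l\in\mathbb Z}\psi_2(l)Z^{(2)}_{t-l}\quad(1\le t\le n_2),\tag{2.1}$$
where
$$Z^{(1)}_t=\rho Z^{(2)}_{\tau(t)}+\sqrt{1-\rho^2}\,W_t\tag{2.2}$$
and all $Z^{(2)}_t,W_t$ are independent and standard normal. This is the model of Preuß and Hildebrandt (2012) with jointly Gaussian innovations.

Fix $s>1/2$, $L>1$ and $1<q_0<q_1$. Throughout, $q\in[q_0,q_1]$ and $\rho\in(0,1]$ is known. Both filters belong to the class $\mathcal F$ of real sequences $\varphi$ with
$$\|\varphi\|_s^2:=\sum_l(1+|l|)^{2s}\varphi(l)^2\le L^2,\qquad \inf_\lambda\Big|\sum_l\varphi(l)e^{-il\lambda}\Big|\ge\frac1L .$$
We write $|\cdot|$ and $|\cdot|_1$ for the $\ell^2$ and $\ell^1$ norms, $\delta$ for the unit of convolution and $\varphi^{-1}$ for the convolution inverse. Unless stated otherwise, positive constants $c,C$ depend only on $s,L,q_0,q_1$. For $\psi=(\psi_1,\psi_2)$ we use the loss and the minimax risk
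$$\mathcal L(\hat\psi,\psi)=\min_{z\in\mathbb R}|z\hat\psi-\psi|^2,\qquad r^*=\inf_{\hat\psi}\sup_{\psi\in\mathcal F^2}\mathbb E\,\mathcal L(\hat\psi,\psi).$$
The loss ignores only a scalar factor common to both filters [see Remark 2.2].

Our estimator uses the rounding in $\tau$. With $l_k=\lfloor kq\rfloor$ we have
$$\tau(t)-\tau(t-k)=l_k+\varepsilon_k(t),\qquad \varepsilon_k(t)\in\{0,1\},\qquad\sum_{t=1}^n\varepsilon_k(t)=n(kq-l_k),\tag{2.3}$$
where the last identity follows from $\tau(t+n_1)=\tau(t)+n_2$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Each lag $k$ thus divides the sample into two groups, the smaller of which has $n\langle kq\rangle$ elements.

For a pair of filters $v=(a,b)$ define the residual
$$e_t(v)=(a*X)_t-\rho\,(b*Y)_{\tau(t)}.$$
At $v^*=\psi^{-1}:=(\psi_1^{-1},\psi_2^{-1})$ it equals $\sqrt{1-\rho^2}\,W_t$ and is independent of $Y$. We therefore look for a residual that is uncorrelated with $Y$ in both groups.

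Let $K\in\mathbb N$, and let $V_K$ be the space of pairs supported on $|l|\le K/2$. Let $M=M(s,L,q_0)$ be the integer specified in the proof of (4.7), and put
$$T=\{t:\lceil qK\rceil+M<t\le n-\lceil qK\rceil-M\},\qquad T_k^i=\{t\in T:\varepsilon_k(t)=i\}.$$
Writing ave for the arithmetic mean, let $\hat m(v)$ be the vector with entries
$$\begin{aligned}
\hat m_{0,l}(v)&=\operatorname*{ave}_{t\in T}e_t(v)Y_{\tau(t)-l}, &&|l|\le K/2,\\
\hat m_{k,l}(v)&=\operatorname*{ave}_{t\in T_k^1}e_t(v)Y_{\tau(t)-l}-\operatorname*{ave}_{t\in T_k^0}e_t(v)Y_{\tau(t)-l},&&0<|k|\le K,\ |l-l_k|\le M .
\end{aligned}$$
For $v\in V_K$ these involve only observed variables. Let $\hat v$ minimize $|\hat m(v)|$ over all $v=(a,b)\in V_K$ with $|a|=1$, which is an eigenvector problem. Finally, let $\hat\psi_K\in\mathcal F^2$ minimize the angle between the lines spanned by $\hat\psi_K^{-1}$ and $\hat v$. If a group is empty, take any fixed element of $\mathcal F^2$.

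To state the main theorem, define
$$S(K)=\sum_{k=1}^K\frac1{\langle kq\rangle},\qquad \nu=\frac{n\rho^2}{1-\rho^2},\qquad K_*=\min\{K\in\mathbb N:K^{2s}S(K)\ge\nu\}.\tag{2.4}$$
Here $1/0=\infty$, so that $K_*\le n$.

**Theorem 2.1.** *Under the above assumptions the following statements hold.*

*(a) For all $\rho\in(0,1]$ we have $r^*\ge cK_*^{-2s}$. This remains true if both series are known to be white noise with unit variance.*

*(b) For all $\rho\in(0,1]$, $A\ge1$ and $K$ with $S(K)<\infty$,*
$$\sup_{\psi\in\mathcal F^2}\mathbb E\,\mathcal L(\hat\psi_K,\psi)\le C_A\Big\{K^{-2s}+\frac{S(K)}\nu+\Big(\frac{KS(K)}{n\rho^2}\Big)^A\Big\}.\tag{2.5}$$

*(c) If $0<\rho\le\rho_0<1$, then $r^*\asymp K_*^{-2s}$, with constants that also depend on $\rho_0$.*

The theorem is non-asymptotic and imposes no Diophantine condition on $q$.

**Remark 2.2.** The pairs $\psi$ and $-\psi$ give the same distribution, but the common scale can be estimated. Multiply $\hat\psi_K$ by the positive number that makes the squared norm of its first component equal to $n^{-1}\sum X_t^2$. This average estimates $|\psi_1|^2$ with mean squared error $O(1/n)$, and $1/n=O(K_*^{-2s})$ in the setting of (c). Hence (c) also holds for the loss $\min_\pm|\pm\hat\psi-\psi|^2$.

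**Remark 2.3.** In the setting of (c), the estimator yields a test for $\psi_1=\psi_2$, a stronger hypothesis than (1.1). By Markov's inequality it is consistent whenever $K_*^{2s}|\psi_1-\psi_2|^2\to\infty$. If instead $q$ is a fixed rational number, the proof of (a) gives fixed filters $\psi_1\ne\psi_2$ whose samples have exactly the same distribution as under $\psi_1=\psi_2=\delta$.

## 3 Consequences

In this section $n\to\infty$, and constants may also depend on the quantities fixed in each statement.

### 3.1 The role of the ratio

A number $Q$ is *badly approximable* if $\inf_{k\ge1}k\langle kQ\rangle>0$, as is the case for every quadratic irrational. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $Q$ is the supremum of all $\mu'$ such that $\langle kQ\rangle\le k^{1-\mu'}$ infinitely often. It equals $2$ for almost every $Q$.

**Corollary 3.1.** *Fix $\rho\in(0,1)$ and $Q\in(q_0,q_1)$.*

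*(a) Suppose that $q\to Q$. Then $r^*\to0$ if and only if $Q$ is irrational or $|n_2-Qn_1|\to\infty$.*

*(b) For every $q\in[q_0,q_1]$ we have $r^*\ge c(\log n/n)^{2s/(2s+1)}$. This is the exact order if $n_2=Qn_1+O(1)$ and $Q$ is badly approximable.*

*(c) If $n_2=Qn_1+O(1)$ and $Q$ is irrational with exponent $\mu$, then, as $n$ runs through $\mathbb N$,*
$$\liminf_{n\to\infty}\frac{-\log r^*}{\log n}=\frac{2s}{2s+\mu-1}.$$

*(d) If $Q$ is an integer and $n_2=Qn_1+d$ with $2\le d\le\sqrt n$, then $r^*\asymp(\log d)/d$.*

For example, the risk stays bounded away from zero if $n_2=2n_1$. It has order $n^{-1/2}\log n$ if $n_2=2n_1+\lfloor\sqrt{n_1}\rfloor$, and it has the smallest possible order if $n_2=\lfloor\sqrt2\,n_1\rfloor$.

### 3.2 Testing for equality of spectral densities

Let $\hat R_K$ be the value of $R$ at $\hat\psi_K$. On $\mathcal F^2$ the distances $R^2$ and $D^2$ have the same order. For a test of (1.1), consider the sum of its maximal type I error and its maximal type II error over $\{R^2\ge\Delta_n\}$, both taken within $\mathcal F^2$. We call $\Delta_n$ *detectable* if this sum tends to zero for some sequence of tests. We call it *undetectable* if, for large $n$, the sum is at least $1/2$ for every test.

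**Theorem 3.2.** *Let $s>1$, $Q\in(q_0,q_1)$ and $1/(2s)<\gamma<s-1/2$.*

*(a) Let $Q$ be badly approximable and $n_2=Qn_1+O(1)$. If $1-\rho^2\le n^{-\gamma}$, then for a suitable $K$*
$$\sup_{\psi\in\mathcal F^2}\mathbb E(\hat R_K-R)^2\le C\Big(\frac{\log n}{n^{1+\gamma}}\Big)^{2s/(2s+1)}=o(n^{-1}),\tag{3.1}$$
*and every $\Delta_n$ of larger order than this bound is detectable.*

*(b) If $1-\rho^2=n^{-\gamma}$, then $c\,n^{-2s(1+\gamma)/(2s+1)}$ is undetectable, whatever the ratios $q\in[q_0,q_1]$ are.*

*(c) If $Q$ is rational and $n_2=Qn_1$, then $c\,n^{-4s/(4s+1)}$ is undetectable, uniformly in $\rho\in[0,1]$.*

Since $R\le1$, the bound (3.1) also applies to the estimation of $R^2$.

**Remark 3.3.** Parts (a) and (b) differ by a power of $\log n$. For $\rho=1$ and $Q$ as in (a), the bounds leave a polynomial gap: they give $cn^{-2s}\le r^*\le C_\eta n^{-s+\eta}$ for every $\eta>0$. We do not close these gaps, and we do not treat $q\to1$. All gains described here rely on the exact matching (2.2).

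## 4 Appendix: Technical details

We use the standard embedding, product and composition estimates for Sobolev spaces of order $s>1/2$ [see Bahouri et al. (2011), Section 2.8], in the form
$$|a|_1\le C\|a\|_s,\qquad\|a*b\|_s\le C\|a\|_s\|b\|_s,\qquad\sup_{\varphi\in\mathcal F}\|\varphi^{-1}\|_s\le C.\tag{4.1}$$
For $\varphi\in\mathcal F$, truncating $\varphi$ or $\varphi^{-1}$ to $|l|\le j$ therefore causes an error of at most $Cj^{-s}$ in $\ell^2$ and $Cj^{1/2-s}$ in $\ell^1$. Both sequences have $\ell^2$ norm in $[c,C]$.

Let $\sin(x,y)$ be the sine of the angle between the lines spanned by $x$ and $y$. It satisfies the triangle inequality, and $\mathcal L(\hat\psi,\psi)=|\psi|^2\sin^2(\hat\psi,\psi)\le 2L^2$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

**Proof of Theorem 2.1(a):** We first bound the Fisher information and then apply Assouad's method.

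Work on $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$. Let $B$ be the backshift and $\Pi$ the restriction to the $n_1+n_2$ observed coordinates. Call a bounded operator *periodic* if it commutes with $\operatorname{diag}(B^{n_1},B^{n_2})$, and put $\|E\|_*=\|\Pi E\|_{HS}$. The observed coordinates form one full period, so $\|E^T\|_*=\|E\|_*$ for periodic $E$. Consequently
$$\|U_1EU_2\|_*\le\|U_1\|\,\|E\|_*\,\|U_2\|$$
whenever all three operators are periodic.

With $P_{tu}=1\{u=\tau(t)\}$, the innovations have covariance
$$\Sigma=I+\rho J,\qquad J=\begin{pmatrix}0&P\\P^T&0\end{pmatrix}.$$
The operator $J$ is periodic, and $J^3=J$ because $PP^T=I$. Let $F$ be the orthogonal projection onto the sum of its eigenspaces for $0$ and $1$. Then $F$ is periodic and $F\preceq\Sigma$.

Suppose that $\rho<1$ and that $U$ is periodic and invertible. Put $\Gamma=\Pi U\Sigma U^T\Pi^T$ and $V=\Gamma^{-1/2}\Pi U$. We claim that every symmetric periodic $E$ with $(I-F)E(I-F)=0$ satisfies
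$$\|VEV^T\|_{HS}\le\frac{2\|U\|\|U^{-1}\|}{\sqrt{1-\rho}}\,\|E\|_*.\tag{4.2}$$
Indeed, $E$ is the sum of $(I-F/2)EF$ and its transpose. Moreover $\|FV^T\|\le1$, since $VFV^T\preceq V\Sigma V^T=I$. The left side of (4.2) is thus at most $2\|\Gamma^{-1/2}\|\,\|U(I-F/2)E\|_*$. The claim follows from $\Gamma\succeq(1-\rho)\|U^{-1}\|^{-2}I$.

Let $\bar k$ be an integer nearest to $kq$. These integers are distinct because $q>1$. Define
$$G_k^\pm=\operatorname{diag}(B^k\pm B^{-k},\,B^{\bar k}\pm B^{-\bar k}).$$
Row $t$ of $B^kP-PB^{\bar k}$ vanishes if $\tau(t)-\tau(t-k)=\bar k$, and otherwise has squared norm $2$. By (2.3), the second case occurs $n\langle kq\rangle$ times per period. The same holds for $(-k,-\bar k)$. The two off-diagonal blocks of the commutator $[G_k^\pm,J]$ are transposes of each other up to sign, and its diagonal blocks vanish. Hence
$$\|[G_k^\pm,J]\|_*^2\le16\,n\langle kq\rangle.\tag{4.3}$$

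Now let $K=K_*$. For $\theta\in\mathbb R^K$, the orthogonal operator $U_\theta=\exp(\sum_k\theta_kG_k^-)$ is convolution with a pair of real filters $\psi_\theta$. Their transfer functions are
$$\exp\Big(-2i\sum_k\theta_k\sin k\lambda\Big),\qquad\exp\Big(-2i\sum_k\theta_k\sin\bar k\lambda\Big),\tag{4.4}$$
so both series are white noise with unit variance. The $G_k^-$ commute, and therefore
$$\partial_{\theta_k}(U_\theta\Sigma U_\theta^T)=\rho\,U_\theta[G_k^-,J]U_\theta^T.$$
The operator $E=\rho[G_k^-,J]$ is symmetric, and $(I-F)E(I-F)=0$ because $J=-I$ on the range of $I-F$. For $\rho<1$, (4.2) and (4.3) show that the Fisher information of the sample for $\theta_k$ satisfies
$$\tfrac12\|VEV^T\|_{HS}^2\le\frac{32\rho^2n\langle kq\rangle}{1-\rho}\le64\,\nu\langle kq\rangle\qquad\text{at every }\theta.\tag{4.5}$$
If $\langle kq\rangle=0$, then $E=0$, and the distribution does not depend on $\theta_k$ even for $\rho=1$.

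Let $\eta\le1/8$ be a small constant, and consider the cube $\theta_k\in\{0,w_k\}$. If $S(K)<\infty$, which forces $\rho<1$, take
$$w_k^2=\frac{\eta^2}{K^{2s}S(K)\langle kq\rangle}\le\frac{\eta^2}{\nu\langle kq\rangle}.$$
Otherwise take $w_k=\eta K^{-s}$ for one $k\le K$ with $\langle kq\rangle=0$, and $w_k=0$ for the others. In both cases $\sum w_k^2=\eta^2K^{-2s}$. Total variation distance is at most half the integral of the square root of the Fisher information along a path. By (4.5), neighbouring vertices therefore have total variation distance at most $4\eta\le1/2$.

The exponents in (4.4) have Sobolev norm at most $C\eta$. By (4.1), both components of $\psi_\theta$ are within $C\eta$ of $\delta$ in $\|\cdot\|_s$, so they belong to $\mathcal F$ for small $\eta$. All $\psi_\theta$ have norm $\sqrt2$ and phases bounded by $2\eta$. Parseval's identity thus gives
$$\sin(\psi_\theta,\psi_{\theta'})\ge c|\psi_\theta-\psi_{\theta'}|\ge c'|\theta-\theta'|.$$

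Given any estimator $\hat\psi$, let $\hat\theta$ be a vertex minimizing $\mathcal L(\hat\psi,\psi_\theta)$. Then $|\hat\theta-\theta|^2\le C\mathcal L(\hat\psi,\psi_\theta)$ for every vertex $\theta$. Under the uniform prior on the cube, each coordinate with $w_k>0$ is misclassified with probability at least $1/4$ [see Tsybakov (2009), Section 2.7.2]. Hence $r^*\ge c\sum w_k^2$, which proves (a). $\Box$

**Proof of Theorem 2.1(b):** The loss is bounded. We may therefore assume that $K$ exceeds a large constant and that $KS(K)\le\eta n\rho^2$ for a small constant $\eta$. Then $n\langle kq\rangle\ge K/\eta$ for $0<|k|\le K$, while $T$ omits at most $CK$ observations. By (2.3),
$$\#T\ge n/2,\qquad\#T_k^i\ge n\langle kq\rangle/2 .$$

Put $m=\mathbb E\hat m$ and $\xi=\hat m-m$. These maps are linear, and the infinite series (2.1) define them for all summable $v=(a,b)$. Write $z=z(v)=(a*\psi_1)(0)$. We prove below that
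$$m(v^*)=0,\qquad|m(v)|\le C\rho|v|,\tag{4.6}$$
$$|v-zv^*|\le C\big(|m(v)|/\rho+|z|K^{-s}\big)\qquad(v\in V_K),\tag{4.7}$$
$$\mathbb E|\xi(v)|^2\le C\,\frac{S(K)}n\,\max_t\operatorname{Var}e_t(v).\tag{4.8}$$

We first show that these imply (2.5). Let $v^\circ=(a^\circ,b^\circ)$ be the truncation of $v^*$ to $V_K$. Then $|a^\circ|\ge c$, and $|m(v^\circ)|\le C\rho K^{-s}$ by (4.6). The spectral densities are bounded, so $\operatorname{Var}e_t(v)\le C|v|^2$ and
$$\operatorname{Var}e_t(v^\circ)\le2(1-\rho^2)+CK^{-2s}.$$
By (4.8) and our assumption on $K$,
$$\rho^{-2}\,\mathbb E|\xi(v^\circ)|^2\le C\big(S(K)/\nu+K^{-2s}\big).\tag{4.9}$$

Regard $\xi$ as a matrix acting on $V_K$. Applying (4.8) to the coordinate vectors gives $\mathbb E\|\xi\|_{HS}^2\le CKS(K)/n$. The entries of $\xi$ are polynomials of degree two in Gaussian variables, so their $L^{2A}$ norms are at most $C_A$ times their $L^2$ norms [Janson (1997), Theorem 5.10]. Minkowski's inequality yields
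$$\mathbb E\|\xi\|^{2A}\le C_A\big(KS(K)/n\big)^A.\tag{4.10}$$

Let $z=z(\hat v)$ and $x=|\hat v-zv^*|$. Then $|z|\le L$ and $|\hat v-zv^\circ|\le x$. By the definition of $\hat v$,
$$|m(\hat v)|\le\frac{|\hat m(v^\circ)|}{|a^\circ|}+|\xi(\hat v)|\le C\rho K^{-s}+C|\xi(v^\circ)|+\|\xi\|\,x .$$
Insert this into (4.7). On the event $\|\xi\|\le c\rho$, with $c$ small, we obtain
$$x\le C\big(K^{-s}+|\xi(v^\circ)|/\rho\big).$$
By (4.10), the complementary event has probability at most $C_A(KS(K)/(n\rho^2))^A$.

Since $|\hat v|\ge1$, we have $\sin(\hat v,\psi^{-1})\le x$, and hence $\sin(\hat\psi_K^{-1},\psi^{-1})\le2x$. Thus $|\hat\psi_K^{-1}-z'\psi^{-1}|\le Cx$ for some $z'\in\mathbb R$. Convolving component $j$ with $\hat\psi_{K,j}*\psi_j$ gives $|\psi-z'\hat\psi_K|\le Cx$. Now (2.5) follows from (4.9) and the boundedness of the loss. $\Box$

**Proof of (4.6):** Put $\alpha=a*\psi_1-z\delta$ and $\beta=b-z\psi_2^{-1}$. Then $\alpha(0)=0$, $|\alpha|+|\beta|\le C|v|$, and
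$$e_t(v)=z\sqrt{1-\rho^2}\,W_t+(\alpha*Z^{(1)})_t-\rho(\beta*Y)_{\tau(t)}.$$
Let $\gamma_Y$ be the autocovariance function of $Y$. From (2.2) and (2.3) we get
$$m_{0,l}(v)=\rho\operatorname*{ave}_{t\in T}\sum_j\alpha(j)\,\psi_2\big(\tau(t)-\tau(t-j)-l\big)-\rho(\beta*\gamma_Y)(l),\tag{4.11}$$
$$m_{k,l}(v)=\rho\sum_jd_{kj}\,\alpha(j)\big\{\psi_2(l_j+1-l)-\psi_2(l_j-l)\big\}\qquad(k\ne0),\tag{4.12}$$
where $d_{kj}=\operatorname{ave}_{T_k^1}\varepsilon_j-\operatorname{ave}_{T_k^0}\varepsilon_j$. However small $\langle kq\rangle$ is, we have
$$d_{kk}=1,\qquad|d_{kj}|\le1.\tag{4.13}$$
This is the reason why the small divisors affect only the variance.

The maps $j\mapsto l_j$ and $j\mapsto\tau(t-j)$ are injective, and each $l$ occurs in (4.12) for at most $2M+1$ values of $k$. Young's inequality therefore gives $|m(v)|\le C\rho(|\alpha|+|\beta|)$. Since $\alpha=\beta=0$ for $v=v^*$, both assertions follow. $\Box$

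**Proof of (4.7):** Let $g=\lceil1/(q_0-1)\rceil$. Since $l_{k+g}\ge l_k+g+1$, there is for every $k$ a number $g_k\in\{1,\dots,g\}$ such that $l_k+g_k$ is not of the form $l_j$.

Let $\chi$ be the truncation of $\psi_2^{-1}$ to $|l|\le M_0$, and write $\chi*\psi_2=\delta+\zeta$. By (4.1) we can fix $M_0$ such that $|\zeta|_1\le1/(2g+2)$ for all $\psi_2\in\mathcal F$. We set $M=M_0+g$.

For $0<|k|\le K$ define
$$u_k=\frac1\rho\sum_{l=l_k+1}^{l_k+g_k}\ \sum_{|i|\le M_0}\chi(i)\,m_{k,l+i}(v).$$
Only entries of $m(v)$ occur here, and $|u|\le C|m(v)|/\rho$. On inserting (4.12), the sum over $l$ telescopes. By the choice of $g_k$ and (4.13),
$$u_k=\alpha(k)+\sum_jd_{kj}\big\{\zeta(l_j-l_k)-\zeta(l_j-l_k-g_k)\big\}\alpha(j).$$
The coefficient of $\alpha(j)$ in the last sum has modulus at most $\sum_{i=0}^g|\zeta(l_j-l_k-i)|$. The absolute row and column sums of this matrix are at most $1/2$, and hence so is its norm. Let $\alpha'$ and $\alpha''$ be the restrictions of $\alpha$ to $|j|\le K$ and $|j|>K$. Since $\alpha(0)=0$, we conclude that
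$$|\alpha'|\le C|m(v)|/\rho+|\alpha|/2 .$$

Next, $a$ is supported on $|j|\le K/2$ and satisfies $a-z\psi_1^{-1}=\psi_1^{-1}*\alpha$. Therefore $|a|_1\le C|z|+C\sqrt K|\alpha|$. Only coefficients $\psi_1(l)$ with $|l|>K/2$ contribute to $\alpha''$, so
$$|\alpha''|\le CK^{-s}|a|_1\le C|z|K^{-s}+CK^{1/2-s}|\alpha| .$$
As $s>1/2$ and $K$ is large, the last two displays give
$$|a-z\psi_1^{-1}|\le C|\alpha|\le C'\big(|m(v)|/\rho+|z|K^{-s}\big).$$

It remains to bound $\beta$. Its part outside $|j|\le K/2$ has norm at most $C|z|K^{-s}$. The matrix $(\gamma_Y(l-j))_{|l|,|j|\le K/2}$ has smallest eigenvalue at least $L^{-2}$. The first term on the right of (4.11) has norm at most $C\rho|\alpha|$. Hence
$$|\beta|\le C\big(|m(v)|/\rho+|\alpha|+|z|K^{-s}\big),$$
which completes the proof. $\Box$

**Proof of (4.8):** Each entry of $\hat m(v)$ has the form $\sum_tw_te_ty_t$, with deterministic weights $w_t$ and $y_t=Y_{\tau(t)-l}$. By Wick's formula, its variance is twice the squared norm of the symmetrization of the tensor $\sum_tw_t\,e_t\otimes y_t$. Symmetrization does not increase the norm, so
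$$\operatorname{Var}\Big(\sum_tw_te_ty_t\Big)\le2\,\mathbb E\sum_{t,t'}(w_te_t)(w_{t'}e_{t'})\operatorname{Cov}(y_t,y_{t'})\le C\sum_tw_t^2\operatorname{Var}e_t .$$
The last step holds because $\tau$ is injective and $f_{22}$ is bounded. We have $\sum w_t^2\le2/n$ for $k=0$ and $\sum w_t^2\le4/(n\langle kq\rangle)$ otherwise. Summing over the entries and using $S(K)\ge2K$ gives (4.8). $\Box$

**Proof of Theorem 2.1(c):** The lower bound is (a). The upper bound is trivial if $K_*=1$. Otherwise take $K=K_*-1$, for which
$$\frac{S(K)}\nu<K^{-2s},\qquad\frac{KS(K)}{n\rho^2}\le\frac{K^{1-2s}}{1-\rho_0^2},$$
and apply (2.5) with $A=2s/(2s-1)$. $\Box$

**Proof of Corollary 3.1:** We have $\nu\asymp n$ and $r^*\asymp K_*^{-2s}$. We use the classical estimates
$$\tfrac23K\log K\le S(K)\le\frac{2(1+\log K)}{\min_{1\le k\le K}\langle kq\rangle}\tag{4.14}$$
[see Beresnevich et al. (2020) for much finer results]. The upper bound holds because the points $0,q,\dots,Kq$ are separated modulo one by at least the denominator. For the lower bound, divide the circle into $j$ equal arcs. One arc contains at least $(K+1)/j$ of these points, so at least $(K+1)/j-1$ values $k\in\{1,\dots,K\}$ satisfy $\langle kq\rangle\le1/j$. Summation over $j\le K$ gives $S(K)\ge K\log K-K$, which we combine with $S(K)\ge2K$.

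(a) By (2.4), $K_*\to\infty$ if and only if $n\langle kq\rangle\to\infty$ for every fixed $k$. This is automatic if $kQ\notin\mathbb Z$. If $kQ\in\mathbb Z$, then eventually $n\langle kq\rangle=k|n_2-Qn_1|$.

(b) The lower bound in (4.14) gives $K_*\le C(n/\log n)^{1/(2s+1)}=o(\sqrt n)$. If $n_2=Qn_1+O(1)$, then
$$|\langle kq\rangle-\langle kQ\rangle|\le Ck/n.\tag{4.15}$$
For badly approximable $Q$ it follows that $\langle kq\rangle\ge c/k$ for $k\le c'\sqrt n$. Therefore
$$S(K)\asymp K\log K\qquad(2\le K\le c'\sqrt n),\tag{4.16}$$
and $K_*\asymp(n/\log n)^{1/(2s+1)}$.

(c) Suppose first that $\mu<\mu'<\infty$ and $0<\kappa<1/(2s+\mu'-1)$, so that $\kappa\mu'<1$. By (4.15), $\langle kq\rangle\ge ck^{1-\mu'}$ for $k\le K=\lfloor n^\kappa\rfloor$ and large $n$. Then $K^{2s}S(K)=o(n)$ by (4.14), and eventually $K_*>K$.

Conversely, let $1<\mu'<\mu$. For each of the infinitely many $k$ with $\langle kQ\rangle\le k^{1-\mu'}$, take $n=\lfloor\eta k^{2s+\mu'-1}\rfloor$ with a small constant $\eta$. For large $k$, (4.15) gives $\langle kq\rangle\le2k^{1-\mu'}$. Hence $k^{2s}S(k)\ge\nu$ and $K_*\le k$. Letting $\mu'\to\mu$ in both bounds proves the claim. For $\mu=\infty$ the second bound suffices.

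(d) For $K\le n/(2d)$ we have $S(K)=(n/d)\sum_{k\le K}1/k$. The least $K$ with $K^{2s}\sum_{k\le K}1/k\ge d\nu/n$ has order $(d/\log d)^{1/(2s)}=o(\sqrt n)$. For large $n$ it lies in this range and so equals $K_*$. $\Box$

**Proof of Theorem 3.2:** (a) The distance $R$ is a Lipschitz function of the normalized vector $(f_{11},f_{22})/\|(f_{11},f_{22})\|_{L^2}$. On $\mathcal F^2$, the transfer functions and the optimal factor $z$ in $\mathcal L$ are bounded, and the normalizing constant is bounded below. Hence
$$(\hat R_K-R)^2\le C\mathcal L(\hat\psi_K,\psi).$$

Take $K=\lfloor(n^{1+\gamma}/\log n)^{1/(2s+1)}\rfloor$. Since $\gamma<s-1/2$, we have $K\le n^{1/2-\eta}$ for some $\eta>0$. By (4.16), the first two terms in (2.5) are bounded as in (3.1), and the third is negligible for large $A$. The bound is $o(1/n)$ because $\gamma>1/(2s)$. By Markov's inequality, the test that rejects for $\hat R_K^2>\Delta_n/4$ has the required property.

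(b) Let $K=\lceil n^{(1+\gamma)/(2s+1)}\rceil$. By Dirichlet's approximation theorem there is a $k\in\{1,\dots,K\}$ with $\langle kq\rangle\le1/K$. For large $n$ we have $\bar k>k$, because $q\ge q_0>1$.

Put $G=G_k^+$ and use the filters given by $U=\exp(\theta G)$, for $0\le\theta\le\eta K^{-s}$. They lie in $\mathcal F$ for small $\eta$, and
$$2\pi f_{11}(\lambda)=e^{4\theta\cos k\lambda},\qquad2\pi f_{22}(\lambda)=e^{4\theta\cos\bar k\lambda}.$$
Thus (1.1) holds at $\theta=0$, and $R^2\ge c\theta^2$.

With $H=\Sigma^{1/2}$, the derivative of $U\Sigma U^T$ equals $U(G\Sigma+\Sigma G)U^T$, and
$$G\Sigma+\Sigma G=2HGH+E,\qquad E=[[G,H],H].$$
Since $J^3=J$, the operator $H$ is a quadratic polynomial in $J$ with bounded coefficients. Therefore $E$ satisfies the assumptions of (4.2), and $\|E\|_*^2\le Cn/K$ by (4.3). Moreover $(VH)(VH)^T=I$, which gives $\|VHGHV^T\|_{HS}^2\le4(n_1+n_2)$. The Fisher information for $\theta$ is consequently at most
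$$C\Big(n+\frac n{K(1-\rho)}\Big)\le C'K^{2s}.$$
For small $\eta$, the distributions at $\theta=0$ and $\theta=\eta K^{-s}$ have total variation distance at most $1/2$. This proves (b).

(c) We reduce the problem to the classical one-sample argument. Write $Q=p_2/p_1$ in lowest terms, so that $\tau(t+p_1)=\tau(t)+p_2$. Let $K=\lceil n^{2/(4s+1)}\rceil$ and $\theta=\eta K^{-s-1/2}$. For independent uniform signs $\omega_k$ put
$$h(\lambda)=\theta\sum_{k=1}^K\omega_k\cos k\lambda .$$
Let $\psi_j$ have transfer function $\sqrt{1+h(p_j\lambda)}$. By (4.1) and the power series of the square root, $\psi\in\mathcal F^2$ for small $\eta$. The frequencies $p_2k>p_1K$ occur in $f_{22}$ but not in $f_{11}$. Hence $R^2\ge c\theta^2K=c\eta^2K^{-2s}$ for all signs.

For these filters $X_t=\rho Y_{\tau(t)}+\sqrt{1-\rho^2}\,(\psi_1*W)_t$. Split $Y$ into residue classes modulo $p_2$, and $\psi_1*W$ into residue classes modulo $p_1$. The sample is then a function, not depending on $h$, of $p_1+p_2$ independent stationary Gaussian vectors of length at most $n$ with spectral density $(1+h)/(2\pi)$.

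Each of these is distributed as a subvector of a Gaussian vector of length $N=3n$ with circulant covariance. This covariance has fixed eigenvectors and eigenvalues $1+h_j$, where $h_j=h(2\pi j/N)$. It suffices to compare the mixture over $\omega$ with the case $h=0$ for these larger vectors. If $h'$ is an independent copy of $h$, the likelihood ratio has second moment
$$\mathbb E\prod_{j=1}^N(1-h_jh_j')^{-(p_1+p_2)/2}.$$
We use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with
$$\sum_jh_jh_j'=\frac{N\theta^2}2\sum_k\omega_k\omega_k',\qquad\sum_j(h_jh_j')^2\le N\theta^4K^3 .$$
Since $K^2\le CN$ and $\cosh x\le e^{x^2/2}$, the second moment is at most
$$\exp(CN^2\theta^4K)\le\exp(C'\eta^4).$$
For small $\eta$ the total variation distance is therefore at most $1/2$, whatever the value of $\rho$. $\Box$

## References

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

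Beresnevich, V., Haynes, A. and Velani, S. (2020). Sums of reciprocals of fractional parts and multiplicative Diophantine approximation. *Mem. Amer. Math. Soc.*, 263.

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. *J. Multivariate Anal.*, 146:164–176.

Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. *J. Time Ser. Anal.*, 32:447–461.

Ermakov, M. S. (1994). A minimax test for hypotheses on a spectral density. *J. Math. Sci.*, 68:475–483.

Gardner, W. A. (1991). A new method of channel identification. *IEEE Trans. Commun.*, 39:813–817.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 32:1781–1804.

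Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.*, 10:1195–1208.

Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.

Preuß, P. and Hildebrandt, T. (2012). Comparing spectral densities of stationary time series with unequal sample sizes. arXiv:1207.5659.

Serpedin, E. and Giannakis, G. B. (1998). Blind channel identification and equalization with modulation-induced cyclostationarity. *IEEE Trans. Signal Process.*, 46:1930–1944.

Tong, L., Xu, G. and Kailath, T. (1994). Blind identification and equalization based on second-order statistics: a time domain approach. *IEEE Trans. Inform. Theory*, 40:340–349.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 43:2982–2993.
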